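# Matching Complexity Bounds for Auxiliary Problem Methods for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferris and Mangasarian suggested solving a monotone affine variational inequality through a sequence of strictly convex quadratic programs over its feasible set. We determine, matrix by matrix, how many such programs are needed in the worst case over the remaining data. The answer is governed by $h=\min_{j\ge0}(j+\sigma_{j+1})$, where $\sigma_1\ge\sigma_2\ge\cdots$ measure the skew part of the $n\times n$ matrix against its symmetric part. Given a bound on the norm of a solution, a new choice of base points reaches relative residual $\varepsilon$ with $O((1+h)\ln(1/\varepsilon))$ programs. If $n\ge3$, $h\ge1$ and $\varepsilon$ is small enough, this is optimal up to an absolute constant among all deterministic methods that access the feasible set only by minimizing differentiable convex functions over it. Matching bounds are also proved for $0<h<1$. For matrices that are diagonally dominant by rows and by columns the count is $O(\sqrt n\ln(1/\varepsilon))$, and this is sharp. Only subproblems over the feasible set are counted.

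**Mathematics Subject Classification:** 90C33, 90C60, 65K15

**Keywords:** monotone affine variational inequality, auxiliary problem method, global $R$-linear convergence, lower complexity bound

## 1 Introduction

Let $M\in R^{n\times n}$ be positive semi-definite but not necessarily symmetric, let $X\subset R^n$ be a polyhedron, and write $F(x)=Mx+q$. The monotone affine variational inequality (MAVI) asks for $x^*\in X$ with

$$(x-x^*)^\top F(x^*)\ge0,\qquad\forall\,x\in X.\tag{1.1}$$

For symmetric $M$ this is a single convex quadratic program. Otherwise it is usually attacked through a sequence of convex programs over $X$, as in projection methods and in Cohen's auxiliary problem principle [6, 19]. Ferris and Mangasarian [7] suggested basing such a procedure on the program

$$\min_{y\in X}\ (y-z)^\top(My+q)+\tfrac{\gamma}{2}\|y-z\|^2,\qquad\gamma>0.\tag{1.2}$$

Yao [18] studied the iteration in which each solution of (1.2) becomes the next base point $z$. Assuming that $x^\top Mx=0$ implies $Mx=0$ on $X$, that paper states a linear rate that involves only $M$ and $\gamma$. We do not use its results, but we take up the question it raises: for a given $M$, what is the best rate that holds for all $q$ and $X$?

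Let $S=(M+M^\top)/2$ and $K=(M-M^\top)/2$. If $S$ is positive definite, write the nonzero eigenvalues of $S^{-1}K$ as $\pm i\sigma_1,\pm i\sigma_2,\dots$ with $\sigma_1\ge\sigma_2\ge\cdots>0$, and continue the list with zeros. These numbers are the tangents of the phases of $M$ [16]. By the Courant–Fischer principle for the pencil $(iK,S)$, $\sigma_j(M+tI)$ is nonincreasing in $t$. For singular $S$ we can therefore define $\sigma_j(M)=\lim_{t\downarrow0}\sigma_j(M+tI)\in[0,\infty]$. Yao's condition, imposed on all of $R^n$, says that $\sigma_1<\infty$.

Linear rates obtained from error bounds [15] depend on $X$. To our knowledge, the best counts independent of $X$ are the following. In the norm given by a positive definite $S$, the projection method needs $O(1+\sigma_1^2)$ subproblems per digit of accuracy, and extragradient-type methods need $O(1+\sigma_1)$ [12]. Cutting plane methods [10] give counts proportional to the dimension. The standard lower bounds [11, 13, 17] treat gradient or proximal oracles and a worst-case operator from a class. Rates adapted to the spectrum are known for problems without constraints [1, 2].

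We show that the right quantity is

$$h=h(M)=\min_{j\ge0}\,(j+\sigma_{j+1}),\qquad \chi=\frac1{\ln(1+1/h)},\tag{1.3}$$

with $\chi=0$ if $h=0$. Always $h\le\min\{\sigma_1,n/2\}$ and $h\le\chi\le h+\frac12$.

By a *method* we mean a deterministic rule that knows $M$ and $q$ and learns about $X$ only through *calls*. In a call it names a differentiable convex function on $R^n$ and receives one of its minimizers over $X$. Let $N_X$ be the normal cone of $X$. Accuracy is measured by $\operatorname{res}(x)=\operatorname{dist}(0,F(x)+N_X(x))$, which is the size of the smallest change of $q$ that makes $x$ a solution, and is $+\infty$ outside $X$.

Let $T(M,\varepsilon)$ be the least number of calls with which a method can guarantee $\operatorname{res}(x)\le\varepsilon\|M\|$ whenever (1.1) has a solution of norm at most 1. Our main result is that there are absolute constants $C_1,C_2>0$ such that

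$$C_1\,\chi\ln(1/\varepsilon)\ \le\ T(M,\varepsilon)\ \le\ C_2\,\chi\ln(1/\varepsilon)\tag{1.4}$$

for every nonsymmetric positive semi-definite $M$ with $n\ge3$, and every $\varepsilon$ below a threshold that depends on $M$.

The upper bound (Theorem 2.2) uses only the programs (1.2) and does not need Yao's condition. By the lower bound (Theorem 3.1), no other differentiable convex subproblems improve the rate by more than a constant factor. What has to be changed is the choice of base point. For this our algorithm solves two explicit convex programs per iteration. They do not involve $X$, and their cost is not counted.

The number $h$ can be much smaller than both $\sigma_1$ and $n$. For the Laplacian of a directed cycle, $\sigma_1$ has order $n$ while $h$ has order $\sqrt n$ (Corollary 3.1).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$, and $\preceq$ is the semi-definite order.

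## 2 Algorithm and Convergence

In this section $X$ may be any nonempty closed convex set. Until Theorem 2.2 we assume that $S$ is positive definite and that the unique solution satisfies $\|x^*\|_S\le R$. After the substitution $x\mapsto S^{1/2}x$ we have $M=I+K$, and the singular values of $K$ are $\sigma_1,\sigma_1,\sigma_2,\sigma_2,\dots$. Fix $j$ attaining the minimum in (1.3) and put $\lambda=1+\sigma_{j+1}$. Then $j+\lambda=1+h$ and $2j\le n$.

For $c\in R^n$ define

$$x(c)=\arg\min_{x\in X}\Big\{F(c)^\top x+\tfrac{1+\lambda}2\|x-c\|^2\Big\},\tag{2.1}$$

$$d=x(c)-c,\qquad g=(\lambda I-K)d,\qquad \ell(y)=\|y-x(c)\|^2-g^\top(y-x(c)).$$

For $c=c_k$ we write $d_k,g_k,\ell_k$.

**Algorithm 2.1**

**Step 1.** Put $k=0$, $a=0$, $r=R$ and $\Lambda_0(y)=\|y\|^2-R^2$.

**Step 2.** Let $a_k$ minimize $\Lambda_k$, and put $r_k=(-\Lambda_k(a_k))^{1/2}$. If $r_k=0$, stop. If $r_k\le r/2$, *reset* $(a,r)$ to $(a_k,r_k)$. Put $\tau=r/(3\sqrt\lambda)$.

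**Step 3.** Let $(c_k,\Sigma_k)$ be a minimizer, and $\Phi_k$ the optimal value, of

$$\begin{array}{ll}\min&\|c-a\|^2/\tau^2-\frac12\ln\det(\Sigma/\tau^2)\\[2pt] \text{s.t.}&0\prec\Sigma\preceq\tau^2I,\qquad\|g_s\|_\Sigma\le g_s^\top(c-c_s)\quad(0\le s<k).\end{array}\tag{2.2}$$

**Step 4.** Solve (2.1) with $c=c_k$. Put $\Lambda_{k+1}=\max\{\Lambda_k,\ell_k\}$, increase $k$ by one and return to Step 2.

Problem (2.2) is convex in $(c,\Sigma^{1/2})$. It is the subproblem of the inscribed ellipsoid method [14], with a cap on the axes and a penalty on the center added. These two changes remove the dimension from the estimates. The vector $g$ is the usual direction of projection and contraction methods [8]. Step 2 localizes the solution by balls, as in geometric descent [4].

**Lemma 2.1** *For every $c$, and for any value $\lambda\ge0$ in (2.1), the point $x=x(c)$ satisfies*

$$-g\in F(x)+N_X(x),\qquad\ell(x^*)\le0,\qquad g^\top(y-c)\ge\lambda\|d\|^2-\ell(y)\quad\forall\,y.\tag{2.3}$$

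*In Algorithm 2.1, $r_k$ is well defined and nonincreasing, $\|x^*-a_k\|\le r_k$, and $\|a_l-a_k\|\le r_k$ for $l\ge k$.*

**Proof.** Optimality in (2.1) gives $-F(c)-(1+\lambda)d\in N_X(x)$, and $F(x)=F(c)+d+Kd$. This proves the inclusion. The inclusion and (1.1) give
$$g^\top(x^*-x)\ge F(x)^\top(x-x^*)\ge\|x-x^*\|^2,$$
which is $\ell(x^*)\le0$. The last part of (2.3) follows from $g^\top d=\lambda\|d\|^2$.

Hence $\Lambda_k(x^*)\le0$, and $\Lambda_k(a_l)\le\Lambda_l(a_l)\le0$ for $l\ge k$. Since $\Lambda_k-\|\cdot\|^2$ is convex, $\Lambda_k(y)\ge\|y-a_k\|^2-r_k^2$ for all $y$. The remaining claims follow. □

If the algorithm stops, then $a_k=x^*$. If $g_k=0$, then $\ell_k\ge0$ and it stops in the next iteration. Whenever Step 3 is reached, we have $r/2<r_k\le r$ and $\|a_k-a\|\le r$.

**Lemma 2.2** *At Step 3 of iteration $k$ there is a symmetric matrix $B$, with $2j$ eigenvalues equal to $\tau/(1+\sigma_1)$ and the others equal to $\tau$, such that*

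$$2\|Bg_s\|\le g_s^\top(a_k-c_s),\qquad 0\le s<k.\tag{2.4}$$

*Consequently (2.2) has a minimizer, and $\Phi_k\le9\lambda+2j\ln(1+\sigma_1)$.*

**Proof.** Split $R^n$ into orthogonal $K$-invariant subspaces $U$ and $V$, with $\dim U=2j$ and $\|K|_V\|\le\sigma_{j+1}$. Let $B$ equal $\tau/(1+\sigma_1)$ on $U$ and $\tau$ on $V$. Since $\|(\lambda I-K)v\|^2=\lambda^2\|v\|^2+\|Kv\|^2$ and $\lambda=1+\sigma_{j+1}$, we get $\|Bg_s\|\le\sqrt2\,\tau\lambda\|d_s\|$. By (2.3),

$$g_s^\top(a_k-c_s)\ge\lambda\|d_s\|^2+r_k^2\ge r\sqrt\lambda\,\|d_s\|=3\tau\lambda\|d_s\|.$$

This proves (2.4). So $(a_k,B^2)$ is feasible in (2.2), and its value is at most the stated bound. The sublevel sets of (2.2) are compact, so the minimum is attained. □

The next lemma adapts the volume inequality of [14] to (2.2).

**Lemma 2.3** *If iteration $k+1$ reaches Step 3 without a reset, then $\Phi_{k+1}\ge\Phi_k+\frac19$.*

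**Proof.** Scale so that $\tau=1$. Denote the two minimizers by $(c,\Sigma)$ and $(c',\Sigma')$, and put $\delta=c'-c$ and $\bar c=(c+c')/2$. Both minimizers are feasible for the $k$-th problem. We shall find a feasible point of that problem whose value is at most

$$\tfrac12(\Phi_k+\Phi_{k+1})-\tfrac12\ln\tfrac98.\tag{2.5}$$

This value is at least $\Phi_k$, and $\ln\frac98>\frac19$, so the lemma will follow.

Write $\Sigma=LL^\top$ and $\Sigma'=L\Delta^2L^\top$ with $\Delta$ positive and diagonal. Put

$$A=L\big(\tfrac{I+\Delta}2\big)^2L^\top,\qquad G=L\Delta L^\top .$$

Then $G\preceq A\preceq(\Sigma+\Sigma')/2\preceq I$. The objective value of $(\bar c,G)$ is $\frac12(\Phi_k+\Phi_{k+1})-\|\delta\|^2/4$.

For $s<k$ put $\mu=g_s^\top(c-c_s)$ and $\mu'=g_s^\top(c'-c_s)$. The triangle and Cauchy–Schwarz inequalities give

$$\|g_s\|_A\le\frac{\mu+\mu'}2,\qquad g_s^\top\big(G+\tfrac14\delta\delta^\top\big)g_s\le\mu\mu'+\frac{(\mu'-\mu)^2}4=\Big(\frac{\mu+\mu'}2\Big)^2.$$

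So both $A$ and $G+\frac14\delta\delta^\top$ satisfy the constraints indexed by $s<k$, with center $\bar c$.

Suppose some $\Delta_{ii}<\frac12$. Then $\det A/\det G=\prod_i(1+\Delta_{ii})^2/(4\Delta_{ii})\ge\frac98$, and $(\bar c,A)$ meets (2.5).

Otherwise $G\preceq2\Sigma'$. The new constraint reads $0<\|g_k\|_{\Sigma'}\le g_k^\top\delta$. It implies $\delta^\top\Sigma'^{-1}\delta\ge1$, hence $\delta^\top G^{-1}\delta\ge\frac12$ and
$$\det\big(G+\tfrac14\delta\delta^\top\big)\ge\tfrac98\det G.$$
At most one eigenvalue of $G+\frac14\delta\delta^\top$ exceeds 1, and it is at most $1+\|\delta\|^2/4$. Lowering it to 1 gives a feasible matrix and raises the objective by at most $\|\delta\|^2/8$. Again (2.5) is met. □

**Lemma 2.4** *If iteration $k+1$ resets $(a,r)$ to $(a',r')$, then*
$$\Phi_k\le\Phi_{k+1}+18\lambda+2j\ln(2r/r').$$

**Proof.** Let $(c',\Sigma')$ and $\tau'$ belong to iteration $k+1$, and let $B$ and $\tau$ belong to iteration $k$. Put $\tilde c=(c'+a_k)/2$. Obtain $\tilde\Sigma$ from $\Sigma'/4+B^2$ by lowering all eigenvalues above $\tau^2$ to $\tau^2$. By (2.4),
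$$g_s^\top(\tilde c-c_s)\ge\tfrac12\|g_s\|_{\Sigma'}+\|Bg_s\|\ge\|g_s\|_{\tilde\Sigma},\qquad s<k.$$
So $(\tilde c,\tilde\Sigma)$ is feasible for the $k$-th problem.

Both $a'$ and $a_k$ lie within $r$ of $a$. Hence $\|\tilde c-a\|\le\frac12\|c'-a'\|+r$, and
$$\|\tilde c-a\|^2/\tau^2\le\|c'-a'\|^2/\tau'^2+18\lambda.$$
At most $2j$ eigenvalues of $\tilde\Sigma$ are below $\tau^2$. Its $i$-th smallest eigenvalue is at least a quarter of that of $\Sigma'$, and $\Sigma'\preceq\tau'^2I$. Therefore
$$-\tfrac12\ln\det(\tilde\Sigma/\tau^2)\le-\tfrac12\ln\det(\Sigma'/\tau'^2)+2j\ln(2\tau/\tau').$$
Add the two estimates and use $\tau/\tau'=r/r'$. □

**Theorem 2.1** *Let $S$ be positive definite and $\|x^*\|_S\le R$. Unless Algorithm 2.1 has already stopped at $x^*$, after $k$ calls it satisfies, in the original variables,*

$$\|a_k-x^*\|_S\le2(1+\sigma_1)\,R\,\exp\Big(-\frac{k}{243(1+h)}\Big).$$

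**Proof.** Let $r$ and $r'$ be the values of $r$ at Step 3 of iterations $l$ and $l+1$. Then
$$\Phi_{l+1}\ge\Phi_l+\tfrac19-27(1+h)\ln(r/r').$$
Without a reset this is Lemma 2.3. With a reset it follows from Lemma 2.4, because $r/r'\ge2$ and $27\ln2>18+\frac19$.

Sum these inequalities, starting from $\Phi_0=0$, and apply Lemma 2.2. For the value of $r$ at iteration $k$ this gives
$$k/9\le27(1+h)\ln(R/r)+9\lambda+2j\ln(1+\sigma_1).$$
The claim follows since $\|a_k-x^*\|\le r$ and $e^{1/3}<2$. □

We now remove the definiteness assumption.

**Theorem 2.2** *Let $M\ne0$ be positive semi-definite, let (1.1) have a solution of norm at most a given $R>0$, and let $0<\varepsilon\le\frac12$. A point $x\in X$ with $\operatorname{res}(x)\le\varepsilon\|M\|R$ can be found by solving at most $C(1+\chi\ln(1/\varepsilon))$ programs (1.2), all with $\gamma=\varepsilon\|M\|/2$. The constant $C$ is absolute.*

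**Proof.** Scale so that $\|M\|=R=1$. Put $t=\varepsilon/4$, $M_t=M+tI$ and $S_t=S+tI$. Let $x_t$ solve (1.1) with $M_t$ in place of $M$, and let $x^*$ be a solution of (1.1) with $\|x^*\|\le1$. Adding the two variational inequalities gives $x_t^\top(x^*-x_t)\ge0$. Thus $\|x_t\|\le1$ and $\|x_t\|_{S_t}\le\sqrt2$. Also $h(M_t)\le h$ and $\sigma_1(M_t)\le1/t$.

We apply the constructions above to $M_t$. In the original variables, (2.1) is equivalent to minimizing $y^\top S_ty+p^\top y$ over $X$ for a known vector $p$. This is (1.2) with $\gamma=2t$ and $z=(M^\top+\gamma I)^{-1}(q-p)$.

It suffices to make one call whose vector $g$ has $\|g\|\le t$. Indeed, in the original variables (2.3) then gives
$$-S_t^{1/2}g\in F(x)+tx+N_X(x),\qquad\|x-x_t\|_{S_t}\le\|g\|.$$
Hence $\|x\|\le2$ and $\operatorname{res}(x)\le\sqrt2\,t+2t\le\varepsilon$. For the rest of the proof we use the variables in which $S_t=I$, and $\sigma_1$ means $\sigma_1(M_t)$.

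Suppose $h\ge\frac12$. Run $k$ iterations and make a last call at $c=a_k$. By (2.3), $\|d\|^2\le\|g\|\,\|x_t-c\|$. Since $\|g\|\le2(1+\sigma_1)\|d\|$, it follows that $\|g\|\le4(1+\sigma_1)^2\|x_t-c\|$. By Theorem 2.1, $k=O((1+h)\ln(1/t))$ is enough, and $1+h\le3\chi$.

Suppose $h<\frac12$. The minimum in (1.3) is then attained at $j=0$, so $\sigma_1\le h$. Take $\lambda=0$ in (2.1). Then $g=-Kd$, and $\ell(x_t)\le0$ becomes
$$\|x(c)-x_t\|^2\le(c-x_t)^\top K(x(c)-x_t).$$
So $\|x(c)-x_t\|\le h\|c-x_t\|$. If we iterate $c\mapsto x(c)$ from $0$, the $k$-th call has $\|g\|\le3h^k$. For $h=0$ one call suffices. Otherwise use $\ln(1/h)\ge\frac12\ln(1+1/h)$. □

## 3 Optimality of the Rate

A function cannot decrease all the way around a closed polygon, whereas a nonsymmetric $F$ can point against every edge. We use this difference to answer the calls of a method while keeping the solution undetermined. The general scheme is that of a resisting oracle [11].

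**Lemma 3.1** *Let $\varphi$ be convex and differentiable, let $P$ be a finite set, and let $u_1,\dots,u_L$ be points indexed cyclically. There are an index $i$ and a point $x\in\operatorname{conv}(P\cup\{u_i,u_{i+1}\})$ such that*
$$\nabla\varphi(x)^\top(z-x)\ge0\qquad\forall\,z\in P\cup\{u_i,\ u_{i+1},\ 2u_{i+1}-u_i\}.$$

**Proof.** Let $x$ minimize $\varphi$ over the union of the sets $Q_i=\operatorname{conv}(P\cup\{u_i,u_{i+1}\})$. Put $f(z)=\nabla\varphi(x)^\top(z-x)$. Then $f\ge0$ on every $Q_i$ that contains $x$. It suffices to find such an $i$ with $f(u_{i+1})\ge f(u_i)$.

Suppose $x\in Q_i$ and $f(u_{i+1})<f(u_i)$. Then $f(u_i)>0=f(x)$, so $u_i$ has weight zero in a convex representation of $x$. Hence $x\in Q_{i+1}$. If no suitable index existed, $f$ would decrease strictly around the whole polygon, which is impossible. □

We first work in a space $R^m$ with a monotone affine map $F$. Put
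$$D(y,u)=F(y)^\top(u-y),$$
which is concave in $y$. The adversary keeps a finite set $P$ of vertices, initially empty, and a set $Y$ of candidate solutions. Both lie in the unit ball.

To answer a call $\varphi$, the adversary chooses a polygon with vertices in $Y$ and returns the point $x$ of Lemma 3.1. It adds $u_i$ and $u_{i+1}$ to $P$. With $b=2u_{i+1}-u_i$, it then replaces $Y$ by a subset of

$$\{y\in Y:\ \nabla\varphi(x)^\top(y-b)\ge0\}.\tag{3.1}$$

By induction, each answer $x$ lies in $\operatorname{conv}P$ and satisfies $\nabla\varphi(x)^\top(z-x)\ge0$ for all $z\in P\cup Y$. So all answers are correct for every polytope $X_y=\operatorname{conv}(P\cup\{y\})$ with $y\in Y$.

Put $\delta=u_{i+1}-u_i$. If the polygon lies in a plane through a point $c$, and $F(c)$ is orthogonal to this plane, then

$$D(b,u_{i+1})=-\delta^\top M(b-c),\qquad D(b,u_i)=2D(b,u_{i+1}).\tag{3.2}$$

We say that the adversary *holds level* $\theta>0$ if $D(y,u)\ge\theta$ for all $y\in Y$ and $u\in P$, and $Y$ contains two points at distance at least $\theta$. In that case

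$$F(x)^\top(x-y)\ge D(y,x)\ge\tfrac\theta2\|x-y\|,\qquad y\in Y,\ x\in X_y.\tag{3.3}$$

The first inequality is monotonicity. The second holds because $x=y+s(u-y)$ with $0\le s\le1$, $u\in\operatorname{conv}P$ and $\|u-y\|\le2$. In particular, $y$ is the unique solution on $X_y$.

We use two known facts on log-concave densities.

**(F1)** A density on a convex set that is proportional to $e^{-V}$, with $V$ quadratic with Hessian $H\succ0$, has covariance at most $H^{-1}$ [3].

**(F2)** Marginals of log-concave densities are log-concave. A log-concave density on $R^l$ with mean zero and identity covariance is at least $2^{-8l}$ on the ball of radius $\frac19$ about the origin [9, Theorems 5.1 and 5.14].

**Lemma 3.2** *There are absolute constants $C_0\ge1$ and $p_0\in(0,1)$ with the following property. Let $m\ge220$ be even, $\sigma=C_0m$, $q=0$ and $M=S+\sigma J$, where $0\preceq S\preceq I$ and $J$ is skew and orthogonal. Then the adversary can hold level $\theta_m\,p_0^{20k/m}$ after $k$ calls, where $\theta_m>0$ depends only on $m$.*

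**Proof.** The set $Y$ will be compact and convex with nonempty interior. Initially it is the unit ball. For $a\in R^m$ and $\tau>0$ put $w(y)=F(a)^\top(y-a)/(\sigma\tau^2)$, and define

$$\Psi(Y)=\max_{a,\tau}\ \tau^{-0.9m}\int_Y\exp\Big(-\frac{\|y-a\|^2}{2\tau^2}-\frac{w(y)^2}2\Big)\,dy.$$

The expression is at most $(2\pi)^{m/2}\tau^{m/10}$. It is also at most $\tau^{-0.9m}\operatorname{vol}(Y)\exp(-\operatorname{dist}(a,Y)^2/(2\tau^2))$. So the maximum is attained.

Fix a maximizer $(a,\tau)$. Let $\nu$ be the probability measure on $Y$ proportional to the integrand, with expectation $E$, mean $c$ and covariance $\Sigma$. We show that each call can be answered while keeping a part of $Y$ of measure at least $p_0$.

*The shape of $\nu$.* By (F1), $\Sigma\preceq\tau^2I$ and $\operatorname{Var}w\le1$. Stationarity in $\tau$ gives

$$E\|y-a\|^2/\tau^2+2Ew^2=0.9m.\tag{3.4}$$

In particular $|Ew|\le\sigma/2$. Put $e=c-a$ and $\beta=\|e\|/\tau$. Stationarity in $a$, in the direction $e$, gives

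$$\beta^2+(Ew)^2=\frac{(Ew)\,e^\top Me+\operatorname{Cov}\big(w,(Me)^\top y\big)}{\sigma\tau^2}\le\frac{\beta^2}2+2\beta.$$

Here we used $0\le e^\top Me\le\|e\|^2$ and $\|M\|\le2\sigma$. Hence $\beta\le4$ and $(Ew)^2\le2$. By (3.4),
$$\operatorname{tr}\Sigma\ge(0.9m-22)\tau^2\ge0.8m\tau^2.$$
So at least $0.6m$ eigenvalues of $\Sigma$ are at least $\tau^2/2$. Let $W$ be the intersection of the span of their eigenvectors with $F(c)^\perp$. Since $\dim W>m/2$, we have $W\cap JW\ne\{0\}$. Thus there is a unit vector $v$ with $v,Jv\in W$.

*The polygon.* Put $\eta=1/100$ and take the square $u_l=c+\eta\tau(-J)^lv$, $l=1,\dots,4$. Its vertices, and every possible point $b$, are within $\sqrt{10}\,\eta<\frac1{18}$ of $c$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. By (F2) for one-dimensional marginals, no hyperplane separates a vertex from $Y$. So the vertices lie in $Y$.

Answer the call with this square. Let $u$ stand for either of $u_i,u_{i+1}$, and put $\mu=\eta^2\sigma\tau^2/8$. By (3.2),
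$$D(b,u)\ge(\sigma-\sqrt{10})\eta^2\tau^2\ge4\mu.$$
Let $Y'$ consist of the points of (3.1) with $D(y,u)\ge\mu$ for both choices of $u$. This set is compact and convex.

*The measure of $Y'$.* The affine function $A_u(y)=F(u)^\top(u-y)$ satisfies
$$A_u(y)-\|y-u\|^2\le D(y,u)\le A_u(y).$$
Thus $A_u(b)\ge4\mu$. Since $F(u)=F(a)+M(u-a)$, the standard deviation of $A_u$ is at most $\sigma\tau^2+2\sigma(4+\eta)\tau^2\le10\sigma\tau^2$.

The two functions $A_u$ and the function $\nabla\varphi(x)^\top(y-b)$ depend only on a three-dimensional orthogonal projection of $\Sigma^{-1/2}(y-c)$. In that space, take the ball of radius $\eta^2/40$ about the image of $b$. Both functions $A_u$ are at least $2\mu$ on this ball, and the third function is nonnegative on at least half of it. The ball lies within $\frac19$ of the origin. By (F2), the three inequalities hold together with probability at least $2p_0$, where $p_0>0$ is absolute and does not depend on $C_0$.

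By Markov's inequality,
$$\nu\{\|y-u\|^2>\mu\}\le\frac{8(m+1)}{\eta^2\sigma}\le\frac{p_0}2$$
once the absolute constant $C_0$ is large enough. Hence $\nu(Y')\ge p_0$, and so $\Psi(Y')\ge p_0\Psi(Y)$. The adversary continues with $Y'$.

*The level.* The initial value of $\Psi$ is bounded below in terms of $m$ alone, as the choice $a=0$ shows. Since $\Psi\le(2\pi)^{m/2}\tau^{m/10}$, the maximizing $\tau$ after $l$ calls is at least $p_0^{10l/m}$ times a positive number depending only on $m$. This bounds all the margins $\mu$ from below. Finally $\operatorname{diam}Y\ge(\operatorname{tr}\Sigma)^{1/2}\ge\tau$. □

For bounded $h$, three dimensions are enough. Let $J_2$ be the rotation of $R^2$ through a right angle.

**Lemma 3.3** *Let $0<\sigma\le1$ and $0\le\alpha\le1$. Let $M\in R^{3\times3}$ be positive semi-definite and sufficiently close to $\operatorname{diag}(\alpha I+\sigma J_2,0)$, and let $q=(0,0,Q)^\top$ with $Q$ sufficiently large. Then the adversary can hold level $(\sigma/300)^{4k}$ after $k$ calls.*

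**Proof.** The hypotheses ensure that $\|M\|\le3$. They also ensure that, for every $c$ in the unit ball, the form $M$ on the plane $F(c)^\perp$ has a matrix within $\sigma/20$ of $\alpha I+\sigma J_2$ in some orthonormal basis. We keep $Y$ in the form
$$Y(c,r)=\{y:\ \|y-c\|\le r,\ |F(c)^\top(y-c)|\le3r^2\},$$
starting from $Y(0,1)$. This set is convex and symmetric about $c$, and its diameter is $2r$.

In $c+F(c)^\perp$ take a regular polygon with center $c$, circumradius $r/4$ and $\lceil40/\sigma\rceil$ vertices. Then
$$\sigma r/41\le\|\delta\|\le\sigma r/25,\qquad\|b-c\|\le r/2,\qquad\delta^\top(b-c)=\tfrac32\|\delta\|^2.$$
The edges are at distance at least $0.99r/4$ from $c$. For one of the two orientations, (3.2) therefore gives
$$D(b,u)\ge\|\delta\|\Big(\frac{0.99\sigma r}4-\frac32\|\delta\|-\frac{\sigma r}{40}\Big)\ge\frac{\sigma^2r^2}{400},\qquad u\in\{u_i,u_{i+1}\}.$$

Put $\rho=\sigma^2r/10^4$ and let $y\in Y(b,\rho)$. Then $\|y-c\|\le r$ and
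$$|F(c)^\top(y-c)|=|F(c)^\top(y-b)|\le3\rho^2+3r\rho,$$
so $y\in Y(c,r)$. Also
$$|D(y,u)-D(b,u)|=|(u-y)^\top M(y-b)-F(b)^\top(y-b)|\le6r\rho,$$
so $D(y,u)\ge\sigma^2r^2/800$.

Let $c'$ be the midpoint of $b$ and a maximizer of $\nabla\varphi(x)^\top y$ over $Y(b,\rho)$. By symmetry, the set $c'+\frac12(Y(b,\rho)-b)$ lies in $Y(b,\rho)$ and in (3.1). It contains $Y(c',\rho/8)$, because for $c'+z\in Y(c',\rho/8)$ we have
$$|F(b)^\top z|\le3\rho^2/64+3\rho^2/16\le3\rho^2/2.$$
The adversary continues with $Y(c',\rho/8)$. Each call multiplies $r$ by $\sigma^2/80000\ge(\sigma/300)^2$, and the square of the current $r$ is a valid level. □

**Theorem 3.1** *Let $n\ge3$ and let $M$ be positive semi-definite and not symmetric. There are $q\in R^n$ and $\theta_M>0$ with the following property. For every method making $k\ge1$ calls, there are a polytope $X$ in the unit ball and correct answers to the calls such that (1.1) has a unique solution $x^*$, and the output $x$ satisfies*

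$$\min\{\operatorname{res}(x),\ \|x-x^*\|\}\ge\theta_M\exp(-Ck/\chi).$$

*The constant $C$ is absolute.*

**Proof.** We first find $Z\in R^{n\times m}$ with independent columns such that Lemma 3.2 or Lemma 3.3 applies to $Z^\top MZ$.

Suppose $h\ge440C_0$. Put $p=\lfloor h/(4C_0)\rfloor$, $m=2p$ and $\sigma=C_0m$. Then $m\ge\max\{220,h/(4C_0)\}$. By (1.3), $\sigma_p\ge h-p+1>h/2\ge\sigma$. So $\sigma_p(M+tI)\ge\sigma$ for some $t>0$.

The real normal form of a skew matrix gives $p$ planes, mutually orthogonal for both $S+tI$ and $K$, on which these forms have matrices $I$ and $\sigma_l(M+tI)J_2$. Multiply the basis of the $l$-th plane by $(\sigma/\sigma_l(M+tI))^{1/2}\le1$, and take the resulting vectors as the columns of $Z$. Then $Z^\top KZ=\sigma J$ and $0\preceq Z^\top SZ\preceq I$, so Lemma 3.2 applies.

Suppose $h<440C_0$. Put $\sigma=\min\{1,\sigma_1/2\}$, which is at least $\min\{1,h\}/2$. The same argument gives a plane on which $K$ has matrix $\sigma J_2$ and $S$ has a matrix between $0$ and $I$. Changes of basis with determinant 1 preserve $J_2$. If $S$ is nonsingular on the plane, such a change turns it into $\alpha I$ with $\alpha\le1$. If it is singular, such a change makes it arbitrarily small. Add a very short vector outside the plane as the third column of $Z$. Then Lemma 3.3 applies.

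In both cases, for some fixed $q'\in R^m$, the adversary holds a level $\theta\ge\theta'_M\exp(-Ck/\chi)$, with $C$ absolute and $\theta'_M>0$ depending only on $M$.

Put $\kappa=1/\|Z\|$ and choose $q$ with $Z^\top q=\kappa q'$. Transfer the game by the map $y\mapsto\kappa Zy$. Calls pull back to differentiable convex functions, and $D$ is multiplied by $\kappa^2$. For $X=\kappa ZX_y$, inequality (3.3) shows that $x^*=\kappa Zy$ is the unique solution and that
$$F(x)^\top(x-x^*)\ge\tfrac12\kappa^2\theta\|x-x^*\|,\qquad x\in X.$$
The left side is at most $\operatorname{res}(x)\|x-x^*\|$. So $\operatorname{res}(x)\ge\kappa^2\theta/2$ for every $x\ne x^*$.

The output of the method is the same for all $y\in Y$. Since $Y$ contains two points at distance at least $\theta$, one of them gives $\|x-x^*\|\ge\kappa s_{\min}(Z)\theta/2$, where $s_{\min}(Z)>0$ is the smallest singular value of $Z$. □

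Theorems 2.2 and 3.1 prove (1.4). We finish with a class on which $h$ is always much smaller than the dimension.

**Corollary 3.1** *Suppose $M\ne0$, and $M_{ii}\ge\sum_{l\ne i}|M_{il}|$ and $M_{ii}\ge\sum_{l\ne i}|M_{li}|$ for all $i$. Then $h\le4\sqrt n$, so $T(M,\varepsilon)=O(\sqrt n\ln(1/\varepsilon))$ for $\varepsilon\le\frac12$. For $M=I-\Pi$, where $\Pi$ is the cyclic shift and $n\ge3$, this order is attained for all sufficiently small $\varepsilon$.*

**Proof.** By adding $tI$ and letting $t\downarrow0$, we may assume that $S$ is positive definite.

Suppose first that the off-diagonal entries of $M$ are nonpositive. By the matrix-tree theorem [5], the determinant of an $n\times n$ matrix is a homogeneous polynomial of degree $n$, with nonnegative coefficients, in its row sums and its negated off-diagonal entries. These quantities are nonnegative for $M$ and for $M^\top$. For $s>0$ and
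$$S+sK=\tfrac{1+s}2M+\tfrac{1-s}2M^\top,$$
their absolute values are at most $1+s$ times their values for $S$. Hence

$$\prod_l(1+s^2\sigma_l^2)=\frac{\det(S+sK)}{\det S}\le(1+s)^n\le e^{ns}.$$

If $\sigma_j>0$, the choice $s=1/\sigma_j$ gives $\sigma_j\le n/(j\ln2)$.

In general write $M=M_0+M_+$, where $M_+$ holds the positive off-diagonal entries. The previous case applies to
$$\begin{pmatrix}M_0&-M_+\\-M_+&M_0\end{pmatrix},$$
which is orthogonally similar to $\operatorname{diag}(M,M_0-M_+)$. Thus $\sigma_j(M)\le3n/j$. The choice $j=\lfloor\sqrt{3n}\rfloor$ in (1.3) gives $h\le4\sqrt n$.

For $M=I-\Pi$, Fourier diagonalization gives $\sigma_j=\cot(\pi j/n)$ for $1\le j<n/2$. So $h$ has order $\sqrt n$, and Theorem 3.1 applies. □
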